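\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{natbib,hyperref}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Young's axiomatization on non-atomic market games -- a characterization of the Mertens value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study non-atomic $TU$ markets that have finitely many commodities, a competitive equilibrium and a bounded set of equilibrium prices. On the games of these markets Young's axioms (Pareto optimality, equal treatment and strong monotonicity) characterize the Mertens value, so they force a competitive payoff. The utilities need not be differentiable or of finitely many types, and the solution is not assumed to be additive or continuous. The characterization also holds on several well-known subclasses. On one of them, the linear production games, we show that marginality cannot replace strong monotonicity.
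\end{abstract}

\section{Introduction}

The subject of this paper is what \citeauthor{Young1985a}'s \citeyearpar{Young1985a} axiomatization of the Shapley value \citep{Shapley1953} says about perfectly competitive markets with transferable utility ($TU$). Young's axioms ask that the worth of the grand coalition be distributed, that equals be treated equally, and that nobody lose when his marginal contributions rise. They do not ask for additivity.

Whether these axioms determine a solution depends on the class of games. For finite games, positive answers on subclasses were given by \cite{Young1985a}, \cite{Neyman1989} and \cite{Khmelnitskaya2003}, among others. \cite{Pinter2015} gives a general sufficient condition. His proof makes a player equivalent to others while keeping that player's marginal contributions. On the finite market games, that is, the totally balanced games, the axioms again give the Shapley value \citep{CsokaPinter2016}, which need not be in the core.

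With a continuum of players, Young's axiomatization is known to work for smooth games. \cite{MondererNeyman1988} extend it to the space $pNA$ of \cite{AumannShapley1974}, and \cite{Young1985b} proves a counterpart for differentiable cost functions. Markets with several competitive payoffs are not smooth. For them \cite{Mertens1988a,Mertens1988b} constructs a value, which averages the competitive payoffs by means of a Cauchy distribution. \cite{DubeyNeyman1984} axiomatize the competitive payoff of differentiable markets. \cite{Haimanko2002} characterizes the Mertens value on market games of finite type, and \cite{Edhan2015,Edhan2012} does so on exact and on vector measure market games. These characterizations of the Mertens value use four axioms, additivity among them, and concern games described by finitely many measures.

We prove that Young's three axioms characterize the Mertens value on the games of non-atomic markets with finitely many commodities, a competitive equilibrium and bounded equilibrium prices. Thus the axioms that conflict with the core in finite markets select a competitive payoff in large ones. The traders may have a continuum of different non-differentiable utilities. We know of no earlier axiomatization of the Mertens value on this class, with or without additivity. Strong monotonicity demands more than the usual positivity axiom, so our theorem does not formally contain those of Haimanko and Edhan.

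Our proof starts from the idea of \cite{Pinter2015}. We hand the marginal contributions of a group of traders over to clones who are null in the original game. This can be done only approximately, and the main work is to control the error. That the symmetries of a non-atomic space lead to the Cauchy distribution is the insight of \cite{Mertens1988a}.

Section \ref{sec:prel} defines the markets, the value and the axioms. Section \ref{sec:main} contains the theorem, its proof and its applications to subclasses.

\section{Preliminaries}\label{sec:prel}

Notation: the set of players is $I=[0,1]$, the \textit{coalitions} are its Borel subsets, and an \textit{automorphism} is a Borel bijection of $I$. Let $NA$ be the space of finite signed non-atomic measures, with the variation norm. Its subsets of non-negative measures, probability measures and measures of total mass zero are $NA^+$, $NA^1$ and $NA^0$. Let $X$ be the space of bounded Borel functions on $I$, let $X^+=\{x\in X:\inf x>0\}$, and write $x(\nu)=\int x\,d\nu$.

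We use two classical facts.

\begin{itemize}
\item \textit{Lyapunov's theorem} \citep{DWW1951}. Given finitely many $\nu\in NA$ and $x_1,x_2\geq0$ in $X$ with $x_1+x_2\leq1$, there are disjoint coalitions $T_i\subseteq\{x_i>0\}$ with $\nu(T_i)=x_i(\nu)$ for each of these $\nu$.

\item \textit{The isomorphism theorem} \citep[Theorem 17.41]{Kechris1995}. If $\nu,\nu'\in NA^1$ are carried by coalitions $S,S'$, then some Borel bijection of $S$ onto $S'$ takes $\nu$ to $\nu'$. Hence any two $k$-tuples of mutually singular members of $NA^1$ carried by $S$ are related by an automorphism that is the identity off $S$.
\end{itemize}

Recall also that every uncountable coalition carries a member of $NA^1$, and has an uncountable subcoalition on which a given member of $NA^+$ vanishes.

A \textit{game} is a real function $v$ on the coalitions with $v(\emptyset)=0$. We write $u\succeq_S v$ if
\[
u(T\cup R)-u(T)\geq v(T\cup R)-v(T)\quad\text{for all coalitions $T$ and $R\subseteq S$.}
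\]
Coalition $S$ is \textit{null} in $v$ if $v\succeq_S0$ and $0\succeq_S v$.

We describe a market by the traders' indirect utilities.

\begin{definition}\label{def:market}
Let $\lambda\in NA^+$, and let $f:I\times\R^l\to[0,\infty]$ be a Borel function, convex and lower semicontinuous in its second variable. Put $\nu_p(S)=\int_Sf(t,p)\,d\lambda(t)$. The pair $(\lambda,f)$ is a \emph{market} if
\begin{itemize}
\item[(i)] $p\mapsto\nu_p(I)$ attains a finite minimum, and the set $Q$ of minimizers is bounded,
\item[(ii)] for some $q\in Q$ there is an integrable $z:I\to\R^l$ with $\int z\,d\lambda=0$ and $f(t,p)\geq f(t,q)+(p-q)\cdot z(t)$ for almost all $t$ and all $p$.
\end{itemize}
Its \emph{market game} is $v(S)=\inf\{\nu_p(S):\nu_p(I)<\infty\}$. The class of market games is $\cM$.
\end{definition}

Here $Q$ is the set of equilibrium prices and $z(t)$ is trader $t$'s equilibrium net supply. Market games are monotone, and $\cM$ is closed under automorphisms. It is also a convex cone: two markets are added by putting their commodities side by side, so that $\nu_{(p_1,p_2)}=\nu^1_{p_1}+\nu^2_{p_2}$.

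\begin{example}\label{ex:markets}
(1) \textit{Exchange economies.} Let $\lambda\in NA^1$, and let $e:I\to\R^l_+$ be integrable with $\int e\,d\lambda$ strictly positive. Let the utility $w:I\times\R^l_+\to\R_+$ be Borel, and continuous and nondecreasing in the bundle $c$. Suppose that for each $\varepsilon>0$ there is an integrable $b$ with $w(t,c)\leq b(t)+\varepsilon|c|$. The game of this economy is
\[
v(S)=\sup\Big\{\int_Sw(t,c(t))\,d\lambda:\ c\geq0,\ \int_Sc\,d\lambda=\int_Se\,d\lambda\Big\}.
\]
It is the market game of $f(t,p)=\sup_{c\geq0}\big(w(t,c)+p\cdot(e(t)-c)\big)$, by the usual duality. Indeed, $v\leq\nu_p$, and $\nu_p$ is finite for strictly positive $p$. By Lyapunov's theorem $v(S)$ is a concave function of the quantities of those goods that $S$ owns, so it has a non-negative supergradient in these goods. Raise these prices slightly and send the other prices to infinity. By dominated convergence $\nu_p(S)$ comes arbitrarily close to $v(S)$.

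For $S=I$ the supergradient itself is in $Q$. Every $p\in Q$ satisfies $p\geq0$ and $p\cdot\int e\,d\lambda\leq v(I)$, so (i) holds. Under the assumptions above the supremum defining $v(I)$ is attained at some $c$ \citep{AumannPerles1965}, and $z=e-c$ gives (ii).

(2) \textit{Vector measure market games.} These are the games $v(S)=\inf_{\nu\in C}\nu(S)$, where $C\subseteq NA^+$ is non-empty and lies in the span of linearly independent $\mu_1,\ldots,\mu_l\in NA^+$. We may take $C$ closed and convex, and regard it as a subset of $\R^l$. Let $e$ be the density of $\mu=(\mu_1,\ldots,\mu_l)$ with respect to some $\lambda\in NA^1$. Put $f(t,p)=p\cdot e(t)$ on $C$ and $f=\infty$ off $C$. After changing $e$ on a $\lambda$-null set this is a market with game $v$, where $z=e-\mu(I)$.

The game is a \textit{linear production game} if it is given by a finite set $C$. It is \textit{exact} if it is given by a set $C$ whose members have equal total mass. Let $\cE$ be the class of minima of finitely many members of $NA^+$ with equal total mass.
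\end{example}

Fix a market. Let $\zeta=(\zeta_1,\ldots,\zeta_l)$ be the vector measure $z\,d\lambda$, and $|\zeta|=\sum_i|\zeta_i|$. The set $Q$ is compact and convex. By (ii),
\begin{equation}\label{eq:decomp}
\nu_p=\nu_q+(p-q)\cdot\zeta+\kappa_p,
\end{equation}
where $\kappa_p$ is a non-negative, possibly infinite, measure that is convex in $p$ and vanishes exactly for $p\in Q$. Consequently \eqref{eq:decomp} holds for every $q\in Q$ with the same $\kappa_p$. The measures $\nu_q$, $q\in Q$, are the \textit{competitive payoffs}. They form a compact convex subset of the core.

Extend $v$ to non-negative $x\in X$ by $v(x)=\inf\{x(\nu_p):\nu_p(I)<\infty\}$. For $x\in X^+$ the infimum is attained, because $x(\nu_p)$ is lower semicontinuous in $p$ and, by (i) and convexity, tends to infinity with $|p|$. The extension is concave, so for $x\in X^+$ the derivative
\[
dv(x;R)=\lim_{t\downarrow0}\big(v(x+t\one_R)-v(x)\big)/t
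\]
exists. For a linear combination $G$ of market games,
\begin{equation}\label{eq:crit}
\text{if } dG(x;R)\geq0\text{ for all }x\in X^+\text{ and }R\subseteq S,\text{ then }G\succeq_S0.
\end{equation}
To see this, integrate from $\one_T+\varepsilon$ to $\one_{T\cup R}+\varepsilon$, and use that $v(\one_T+\varepsilon)\downarrow v(T)$ as $\varepsilon\downarrow0$.

Let $Y$ be the \textit{Cauchy process} on $NA$. On each finite dimensional subspace it is a random linear functional with $\E e^{iY(\eta)}=e^{-\|\eta\|}$, and it has a density on the dual of that subspace. On mutually singular members of $NA^1$ its values are independent standard Cauchy variables.

Call $y\in\R^l$ \textit{regular} if all minimizers of $q\cdot y$ over $q\in Q$ give the same payoff $\nu_q$, and denote this payoff by $\nu[y]$. It is continuous on the set of regular vectors. Almost every linear functional has a unique minimizer on a finite dimensional compact convex set, so $Y(\zeta)$ is almost surely regular. The \textit{Mertens value} \citep{Mertens1988b} is the competitive payoff
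\[
\phi(v)=\E\,\nu[Y(\zeta)].
\]
We shall verify that it depends only on the game $v$.

A \textit{solution} $\psi$ on $\cA\subseteq\cM$ assigns a finitely additive set function $\psi(v)$ to each $v\in\cA$. It satisfies

\begin{itemize}
\item \textit{Pareto optimality} ($PO$), if $\psi(v)(I)=v(I)$ for all $v\in\cA$,

\item the \textit{Equal Treatment Property} ($ETP$), if $\psi(v)(\theta S)=\psi(v)(S)$ for all $S$ whenever $v\in\cA$ and $\theta$ is an automorphism with $v\circ\theta=v$,

\item \textit{Strong Monotonicity} ($SM$), if $u\succeq_Sv$ implies $\psi(u)(S)\geq\psi(v)(S)$ for all $u,v\in\cA$,

\item \textit{Marginality} ($M$), if $u\succeq_Sv$ and $v\succeq_Su$ imply $\psi(u)(S)=\psi(v)(S)$ for all $u,v\in\cA$.
\end{itemize}

\section{The main result}\label{sec:main}

We begin with an example that shows how clones are used.

\begin{example}
Let $v=\min\{\mu_1,\mu_2,\mu_3\}$ with $\mu_i\in NA^1$. If the measures are carried by the parts of a partition of $I$, then $PO$ and $ETP$ give $1/3$ to each part. If they overlap, there may be no such symmetry.

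Take a coalition $A$, and a null coalition $J$ disjoint from it. Imagine a game $K$ with $K(I)=0$ in which $A$ has the same marginal contributions as in $v$, and $I\setminus(A\cup J)$ is null. Suppose that $\psi$ satisfies the axioms and is defined at $v-K$ and $-K$. In $v-K$ the coalition $A$ is null and gets nothing, the players outside $A\cup J$ get what they get in $v$, and $J$ gets what it gets in $-K$. By $PO$,
\[
\psi(v)(A)=\psi(-K)(J).
\]
The clones in $J$ have taken over the role of $A$, and $v$ has disappeared from the right-hand side. In general no such $K$ exists. Lemma \ref{lem:clone} constructs an approximate one, and Lemma \ref{lem:linear} lets us use it without leaving the class.
\end{example}

\begin{definition}
A class $\cA\subseteq\cM$ is \emph{rich} if it is a convex cone, is closed under automorphisms, and contains $\cE$.
\end{definition}

\begin{theorem}\label{thm:main}
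Let $\cA\subseteq\cM$ be rich. A solution $\psi$ on $\cA$ satisfies $PO$, $ETP$ and $SM$ if and only if it is the Mertens value.
\end{theorem}

Both directions use the following lemma. It says that finitely many measures suffice to locate the prices near the diagonal, however many types of traders there are.

\begin{lemma}\label{lem:prices}
Fix a market, a regular $y_0$ and $\varepsilon>0$. There are an open cube $O\ni y_0$, measures $\beta_1,\ldots,\beta_k\in NA^1$ absolutely continuous with respect to $\lambda$, and $L>0$ with the following property. Let $x\in X^+$ and $\sigma>0$ satisfy $x(\zeta)\in\sigma O$ and $x(\beta_j)>L\sigma$ for all $j$. Then every minimizer $p$ of $x(\nu_p)$ satisfies $\nu_p\geq\nu[y_0]-\varepsilon|\zeta|$, and
\[
dv(x;R)\geq\nu[y_0](R)-\varepsilon|\zeta|(R)\quad\text{for all }R.
\]
\end{lemma}

\begin{proof}
First we note, for $x\in X^+$ and compact $N\subseteq\R^l$:
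\begin{equation}\label{eq:bracket}
\begin{array}{l}
\text{if $x(\nu_p)>c$ on $N$, then there are finitely many $\beta\in NA^+$ with}\\
\text{$x(\beta)>c$ such that each $\nu_p$, $p\in N$, dominates one of them.}
\end{array}
\end{equation}
Indeed, the functions $\min\{n,\inf_{|p'-p|<1/n}f(t,p')\}$ are $\lambda$-measurable and increase to $f(t,p)$. Monotone convergence and compactness give \eqref{eq:bracket}. The same argument applies to $\kappa_p$.

By compactness we can choose $\delta>0$ and $O$ so that, whenever $y\in O$, $\dist(p,Q)<\delta$ and $p\cdot y\leq\min_{q\in Q}q\cdot y$, the point $p$ is within $\varepsilon$ of a minimizer of $q\cdot y_0$ over $Q$. By \eqref{eq:bracket} for $\kappa$, there are $c_0>0$ and $\beta_1,\ldots,\beta_k\in NA^1$ such that each $\kappa_p$ with $\dist(p,Q)=\delta$ dominates some $c_0\beta_j$. Put $L=\delta\sup_{y\in O}|y|/c_0$.

Let $x,\sigma,p$ be as in the statement, and $y=x(\zeta)/\sigma$. By \eqref{eq:decomp},
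\begin{equation}\label{eq:opt}
(p-q)\cdot y+x(\kappa_p)/\sigma\leq0\quad\text{for all }q\in Q.
\end{equation}
Suppose $d=\dist(p,Q)\geq\delta$, and let $q$ be the point of $Q$ nearest to $p$. Convexity along the segment from $q$ to $p$ gives $\kappa_p\geq(d/\delta)c_0\beta_j$ for some $j$. Then $x(\kappa_p)/\sigma>d|y|$, contradicting \eqref{eq:opt}. So $d<\delta$, and by \eqref{eq:opt} $p$ is within $\varepsilon$ of a minimizer of $q\cdot y_0$. Now \eqref{eq:decomp} gives the first claim.

For small $t>0$ the hypotheses also hold at $x+t\one_R$. If $p$ is a minimizer there, then $v(x+t\one_R)-v(x)\geq t\nu_p(R)$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, ``if'']
$PO$ is clear. We turn to $SM$.

Fix a market, $x\in X^+$ and $\gamma>0$. Let $p_0$ minimize $x(\nu_p)$, and take a closed ball around $p_0$ on whose boundary $x(\nu_p)>v(x)$. Apply \eqref{eq:bracket} to the ball with $c=v(x)-\gamma$, and to its boundary with $c=v(x)$. Suppose that $\one_T$ and $x$ agree on $\nu_{p_0}$ and on the resulting measures. Then $\nu_{p_0}(T)=v(x)$, and $\nu_p(T)>v(x)-\gamma$ in the ball. Moreover $\nu_p(T)>v(x)$ on the boundary, hence by convexity outside the ball. So $|v(T)-v(x)|\leq\gamma$.

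By Lyapunov's theorem and homogeneity, the extension to $X^+$ therefore depends only on the game. Applying the same argument to two markets, at $x$ and $x+t\one_S$ simultaneously, we get
\begin{equation}\label{eq:conv}
u\succeq_Sv\ \text{ implies }\ du(x;S)\geq dv(x;S)\ \text{ for all }x\in X^+.
\end{equation}

Let $u\succeq_Sv$. Take $y\in X$ such that $y(\zeta^u)$ and $y(\zeta^v)$ are regular in the two markets, with payoffs $\xi^u$ and $\xi^v$. Given $\varepsilon>0$, Lemma \ref{lem:prices} applies in both markets to $x=1+\sigma y$ for small $\sigma>0$. Let $p$ minimize $x(\nu^u_p)$. Using the lemma for $v$ on $S$, and for $u$ on $I\setminus S$,
\begin{align*}
\xi^v(S)-\varepsilon|\zeta^v|(I)&\leq dv(x;S)\leq du(x;S)\leq\nu^u_p(S)\\
&\leq\xi^u(S)+\varepsilon|\zeta^u|(I)+\nu_p^u(I)-u(I).
\end{align*}
Here $\nu_p^u(I)\leq u(I)\sup x/\inf x$. Letting $\sigma\downarrow0$ and then $\varepsilon\downarrow0$ gives $\xi^v(S)\leq\xi^u(S)$. Every linear functional on a finite dimensional subspace of $NA$ is given by some $y\in X$. Taking expectations, $\phi(v)(S)\leq\phi(u)(S)$.

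This proves $SM$, and shows that two markets with the same game have the same value. Automorphisms preserve the norm of $NA$, so $\phi(v\circ\theta)=\phi(v)\circ\theta$, and $ETP$ follows.
\end{proof}

From now on $\cA$ is rich and $\psi$ satisfies $PO$, $ETP$ and $SM$. As market games are monotone,
\begin{equation}\label{eq:lip}
0\leq\psi(v+G)(S)-\psi(v)(S)\leq G(I)\quad\text{for }v,G\in\cA.
\end{equation}

\begin{lemma}\label{lem:sym}
Null coalitions get zero, and $\psi(v\circ\theta)=\psi(v)\circ\theta$ for all $v\in\cA$ and all automorphisms $\theta$.
\end{lemma}

\begin{proof}
By $ETP$, $\psi(0)$ is constant on the uncountable coalitions with uncountable complement. Each of them is a disjoint union of two others, so the constant is $0$. Every coalition is a disjoint union or a proper difference of two of them. Hence $\psi(0)=0$, and $SM$ gives the first claim.

Let $u=v\circ\theta$. Choose an uncountable $N$, null in $u$ and $v$, such that $T=I\setminus(N\cup\theta N)$ is uncountable. Then $I\setminus T$ is null in $v$. Take a Borel bijection $b:N\to T$, and define the clone $c(S)=v(b(S\cap N))$. The automorphism that exchanges $N$ and $T$ through $b$ exchanges $v$ and $c$, so it preserves $v+c$. For $S\subseteq N$, $SM$ and $ETP$ give
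\[
\psi(c)(S)=\psi(v+c)(S)=\psi(v+c)(bS)=\psi(v)(bS).
\]
The game $u$ and the bijection $\theta^{-1}b:N\to\theta^{-1}T$ produce the same clone. Thus $\psi(u)(\theta^{-1}bS)=\psi(v)(bS)$, which proves the second claim.
\end{proof}

Next we average the increments of $\psi$. This way of linearizing a Lipschitz map goes back to \cite{Lindenstrauss1964}. It preserves symmetry only under a finite group chosen in advance.

\begin{lemma}\label{lem:linear}
Let $\Gamma$ be a finite group of automorphisms. There are linear maps $D^{u,v}$, for $u,v\in\cA$, from $\cA-\cA$ to the finitely additive set functions, such that
\begin{itemize}
\item[(a)] $D^{u,v}(G)(I)=G(I)$, and $D^{u,v}(G)(S)\geq0$ if $G\succeq_S0$,
\item[(b)] $D^{u,v}(v-u)=\psi(v)-\psi(u)$,
\item[(c)] $D^{u,v}(G)(J)=D^{0,0}(G)(J)$ if $J$ is null in $u$ and $v$,
\item[(d)] $D^{0,0}(G\circ\theta)=D^{0,0}(G)\circ\theta$ for $\theta\in\Gamma$.
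\end{itemize}
\end{lemma}

\begin{proof}
The pairs $(\mathcal F,n)$, where $\mathcal F\subseteq\cA$ is finite and $\Gamma$-invariant and $n\geq1$, form a directed set. Fix an ultrafilter that contains its tails. For each pair fix an integer $N\geq n^2(1+\sum_{F\in\mathcal F}F(I))$. Let $H=N^{-1}\sum_{F\in\mathcal F}k_FF$, with the $k_F$ independent and uniform on $\{0,\ldots,n-1\}$. Then $H(I)\leq1/n$. Put $Z_k=(1-k/N)u+(k/N)v+H$, and for $G\in\cA$ let
\[
D^{u,v}(G)(S)=\lim\sum_{k=0}^{N-1}\E\big[\psi(Z_k+G/N)(S)-\psi(Z_k)(S)\big],
\]
the limit being taken along the ultrafilter. By \eqref{eq:lip} each bracket lies in $[0,G(I)/N]$.

If $F\in\mathcal F$, adding $F/N$ to $H$ changes its distribution by at most $1/n$ in total variation. So the sum for $F+G$ differs from the sum for $F$ plus the sum for $G$ by at most $G(I)/n$. Thus $D^{u,v}$ is additive on $\cA$. Being non-negative, it is positively homogeneous, and it extends linearly.

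Properties (a) and (c) follow from $PO$ and $SM$. Property (d) follows from Lemma \ref{lem:sym}, as the distribution of $H$ is $\Gamma$-invariant. Finally, $Z_k+v/N=Z_{k+1}+u/N$. So the sum for $v$ minus the sum for $u$ telescopes to $\E[\psi(v+H+u/N)-\psi(u+H+u/N)]$, and \eqref{eq:lip} gives (b).
\end{proof}

We need some language for piecewise linear games. Let $\cL$ be the vector lattice of functions on $X$ generated by the maps $x\mapsto x(\eta)$, $\eta\in NA^0$. The \textit{events} are the members of the algebra generated by the sets $\{x:x(\eta)>0\}$, $\eta\in NA^0$. A function or an event \textit{lives on} $S$ if it can be built from measures carried by $S$. An automorphism $\theta$ acts on measures, hence on functions and events; we write $g^\theta$ and $U^\theta$ for the images. A \textit{charge} is a finitely additive probability on the events that vanishes on each hyperplane $\{x:x(\eta)=0\}$, $\eta\neq0$.

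Let $g\in\cL$ live on $S$. Then $\{g>0\}$ is an event, and $|g(x)-g(x')|\leq\int|x-x'|\,d\lambda_g$ for some $\lambda_g\in NA^+$. Moreover, $g$ is a difference of two minima of finitely many generators. Adding a large common measure to these, we see that $g$ is the difference of two games in $\cE$ in which $I\setminus S$ is null.

Fix a partition of $I$ into uncountable coalitions $\Omega,B,J,C_1,C_2,\ldots$, and a coalition $A\subseteq\Omega$. Fix $\nu,\rho,r_1,r_2,\ldots\in NA^1$ carried by $A,B,C_1,C_2,\ldots$ respectively. The market under study will be placed in $\Omega$ and the clones in $J$. The measures $r_j$ provide a unit of length: for $n\geq3$ let
\[
\underline x=\min_{j\leq n^2}x(r_j),\qquad\overline x=\max_{j\leq n^2}x(r_j),\qquad s=\overline x-\underline x .
\]

The next lemma is the heart of the proof. One charge gives lower bounds on the increments of $\psi$, for both $A$ and $B$, whatever game they start from.

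\begin{lemma}\label{lem:clone}
For each $n\geq3$ there is a charge $P_n$ with the following properties.
\begin{itemize}
\item[(a)] For each $k$, all orderings of $x(r_1),\ldots,x(r_k)$ are equally likely.
\item[(b)] Let $(S,\mu)$ be $(A,\nu)$ or $(B,\rho)$. Let $J$ be null in $u,v\in\cA$, let $g_1,\ldots,g_k\in\cL$ live on $I\setminus J$, and let $c_1,\ldots,c_k\geq0$. If
\begin{equation}\label{eq:hyp}
d(v-u)(x;R)\geq\sum_jc_j\one[g_j(x)>0]\,\mu(R)\quad\text{for all }x\in X^+,\ R\subseteq S,
\end{equation}
then for every $\delta>0$
\[
\psi(v)(S)-\psi(u)(S)\geq\sum_jc_j\big(P_n(g_j>\delta s)-6/n\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(I) \textit{The charge.} Let $m\geq n^2$ be a multiple of $n$. Split $A$ into $m$ parts of equal $\nu$-measure, and let $\nu_1,\ldots,\nu_m\in NA^1$ be the normalized restrictions of $\nu$. Obtain $\rho_1,\ldots,\rho_m$ from $(B,\rho)$ in the same way. Split $J$ into parts $J_1,\ldots,J_m$ carrying $\pi_1,\ldots,\pi_m\in NA^1$. By the isomorphism theorem, the permutations of the $4m$ measures $\nu_i,\rho_i,\pi_i,r_i$ ($i\leq m$) and of their carriers are realized by a finite group $\Gamma$. Apply Lemma \ref{lem:linear} to $\Gamma$.

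Fix $i$. Consider the functions $G\in\cL+NA$ built from measures whose restrictions to $J_i$ are multiples of $\pi_i$. Off finitely many hyperplanes, $dG(x;R)=G_i'(x)\pi_i(R)$ for $R\subseteq J_i$. Here $G'_i$ is a step function, that is, a linear combination of indicators of events. We identify step functions that agree off finitely many hyperplanes. If $G_i'\geq0$, then $G\succeq_{J_i}0$ by the continuity of $G$. Hence
\[
G_i'\mapsto D^{0,0}(G)(J_i)
\]
is a well-defined positive linear functional, and it maps $1$ to $1$ (take $G=\pi_i$). By the Hahn--Banach theorem it extends to a positive functional on all step functions, that is, to a charge $P^i$. Averaging and using Lemma \ref{lem:linear}(d), we may take $P^i$ invariant under the members of $\Gamma$ that fix $\pi_i$.

Put $\bar P_m=m^{-1}\sum_iP^i$, and let $P_n$ be the limit of $\bar P_m$ along a free ultrafilter as $m\to\infty$. Then (a) holds.

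\medskip
(II) \textit{Two close averages.} Let $\mu_1,\ldots,\mu_m$ be the parts of $\mu$. From each of the samples $(x(\mu_i))_{i\leq m}$ and $(x(\pi_i))_{i\leq m}$ discard the $m/n$ smallest and the $m/n$ largest entries. Let $T_\mu(x)$ and $T_\pi(x)$ be the sums of the retained entries, divided by $m$. Put $W=T_\mu-T_\pi\in\cL$.

Let $U_i$ be the event that $x(\pi_i)$ is retained. As $I\setminus J$ is null in $T_\pi$,
\begin{equation}\label{eq:retained}
\frac1m\sum_iP^i(U_i)=D^{0,0}(T_\pi)(J)=T_\pi(I)=1-\frac2n.
\end{equation}
We claim that for every $i$ and $\gamma>0$
\begin{equation}\label{eq:conc}
P^i(|W|>\gamma s)\leq\frac4n+\frac nm+\frac1{\gamma\sqrt m}.
\end{equation}
By invariance, each entry of the two samples other than $x(\pi_i)$ lies outside $[\underline x,\overline x]$ with $P^i$-probability $2/(n^2+1)$. The expected number of entries outside is therefore at most $1+4m/n^2$. This number exceeds $m/n$ with probability at most $n/m+4/n$.

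When it does not exceed $m/n$, all retained entries lie in $[\underline x,\overline x]$. Then
\[
|W|\leq V:=\int_{\underline x}^{\overline x}|F_\mu(z)-F_\pi(z)|\,dz,
\]
where $F_\mu,F_\pi$ are the empirical distribution functions of the samples. Indeed, $V$ is the mean distance between corresponding order statistics after both samples are truncated to $[\underline x,\overline x]$. In particular $V\in\cL$.

The exchanges $\mu_j\leftrightarrow\pi_j$, $j\neq i$, generate a group that preserves $P^i$, $\underline x$ and $\overline x$. For fixed $x$ and $z$, the average of $(F_\mu(z)-F_\pi(z))^2$ over this group is at most $1/m$, since the cross terms cancel. So the average of $V$ is at most $s/\sqrt m$. At every $x$, then, the share of group elements giving $V>\gamma s$ is at most $1/(\gamma\sqrt m)$. This proves \eqref{eq:conc}.

\medskip
(III) \textit{The transfer to the clones.} For $\varepsilon>0$ let
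\[
K_j=\max\{-\varepsilon g_j^+,\min\{W,\varepsilon g_j^+\}\},\qquad K=\sum_jc_jK_j,\qquad\Lambda=\sum_jc_j\lambda_{g_j}.
\]
Note that $K(I)=0$ and that $\Lambda$ does not depend on $m$.

For $R\subseteq S$ we have $dW(x;R)\leq\mu(R)$, and so
\[
dK_j(x;R)\leq\one[g_j(x)>0]\,\mu(R)+\varepsilon\lambda_{g_j}(R).
\]
(If $g_j(x)\leq0$, use $K_j(x)=0$ and $|K_j|\leq\varepsilon g_j^+$.) By \eqref{eq:hyp} and \eqref{eq:crit}, $v-u+\varepsilon\Lambda\succeq_SK$. The function $W$ does not depend on the players of $S'=I\setminus(S\cup J)$, so $\varepsilon\Lambda\succeq_{S'}K$. Lemma \ref{lem:linear}, with $D=D^{u,v}$, now gives
\begin{align*}
\psi(v)(S)-\psi(u)(S)&\geq D(K)(S)-\varepsilon D(\Lambda)(S)\\
&=-D(K)(J)-D(K)(S')-\varepsilon D(\Lambda)(S)\\
&\geq-D^{0,0}(K)(J)-\varepsilon\Lambda(I).
\end{align*}
Since $g_j$ lives on $I\setminus J$, we have $(K_j)'_i=-m^{-1}\one[|W|<\varepsilon g_j]\one_{U_i}$. Hence, by \eqref{eq:retained},
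\begin{align*}
-D^{0,0}(K_j)(J)&=\frac1m\sum_iP^i\big(\{|W|<\varepsilon g_j\}\cap U_i\big)\\
&\geq\bar P_m(g_j>\delta s)-\bar P_m(|W|>\varepsilon\delta s)-\frac2n.
\end{align*}
Use \eqref{eq:conc} with $\gamma=\varepsilon\delta$, let $m\to\infty$, and then let $\varepsilon\downarrow0$.
\end{proof}

To remove the margin $\delta s$ we must show that near-ties are rare.

\begin{lemma}\label{lem:ties}
Let $\alpha_1,\alpha_2,\ldots\in NA^1$ be mutually singular. Let $P$ be a charge under which, for each $k$, all orderings of $x(\alpha_1),\ldots,x(\alpha_k)$ are equally likely. Let $N\geq2$, $\sigma=\max_{j\leq N}x(\alpha_j)-\min_{j\leq N}x(\alpha_j)$, and
\[
\tau(\eta)=\lim_{\delta\downarrow0}P(|x(\eta)|\leq\delta\sigma).
\]
Then $\tau$ has infimum $0$ on the non-zero $\eta\in NA^0$ in the span of the $\alpha_j$, $j>N$.
\end{lemma}

\begin{proof}
For $i=1,\ldots,m$ let $\eta_i=\sum_{j=1}^ki^j(\alpha_{N+j}-\alpha_{N+k+1})$. By Vandermonde's determinant, any $k$ of these span all differences of $\alpha_{N+1},\ldots,\alpha_{N+k+1}$. So the following holds for small $\delta$. If $\sigma>0$ and $|x(\eta_i)|\leq\delta\sigma$ for $k$ indices $i$, then $x(\alpha_{N+1}),\ldots,x(\alpha_{N+k+1})$ lie in an interval shorter than $\sigma$. In that case the largest or the smallest of $x(\alpha_1),\ldots,x(\alpha_{N+k+1})$ is among the first $N$. As $P(\sigma=0)=0$, we obtain
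\[
\frac1m\sum_{i=1}^m\tau(\eta_i)\leq\frac km+\frac{2N}{N+k+1}.
\]
Let $m\to\infty$ and then $k\to\infty$.
\end{proof}

Let $P$ be the limit of the charges $P_n$ along a free ultrafilter. We now recover the symmetry that was lost in Lemma \ref{lem:linear}.

\begin{lemma}\label{lem:limit}
\textup{(a)} $P(U^\theta)=P(U)$ whenever $U$ lives on $\Omega$ and $\theta$ is the identity off $\Omega$.

\textup{(b)} Let $J$ be null in $v\in\cA$. Let $h=\sum_jc_j\one[g_j>0]$, where $c_j\geq0$ and the $g_j\in\cL$ live on $\Omega$. If $dv(x;R)\geq h(x)\nu(R)$ for all $x\in X^+$ and $R\subseteq A$, then $\psi(v)(A)\geq\int h\,dP$.
\end{lemma}

\begin{proof}
Fix $n$. In (I) and (II) we apply Lemma \ref{lem:clone} with $(S,\mu)=(B,\rho)$.

\medskip
(I) By Lemma \ref{lem:sym} and $PO$, $B$ gets $1/(n^2+1)$ in $v=\min\{\rho,r_1,\ldots,r_{n^2}\}$. Taking $u=0$, $g_1=\underline x-x(\rho)$ and $c_1=\delta=1$, we get $P_n(x(\rho)<\underline x-s)\leq7/n$. The games $v=\rho+\sum_{j\leq n^2}r_j$ and $u=v-\max\{\rho,r_1,\ldots,r_{n^2}\}$ are in $\cE$, and they give $P_n(x(\rho)>\overline x+s)\leq7/n$ in the same way. Thus
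\begin{equation}\label{eq:near}
P_n(|x(\rho-r_1)|>2s)\leq14/n.
\end{equation}

(II) Let $g\in\cL$ live on $I\setminus(B\cup J)$, and let $\theta$ be the identity on $B\cup J\cup C_1\cup\dots\cup C_{n^2}$. We claim that for every $\delta>0$
\begin{equation}\label{eq:inv}
P_n(g>\delta s)\leq P_n(g^\theta\geq-\delta s)+26/n.
\end{equation}
Let $G=\max\{-3g^+/\delta,\min\{x(\rho-r_1),3g^+/\delta\}\}$. Write $G=v-u$ with $u,v\in\cE$ and $J$ null in both, and put $\Delta=\psi(v)(B)-\psi(u)(B)$. Let $g_1=3g/\delta-|x(\rho-r_1)|$. For $R\subseteq B$ we have $dG(x;R)\geq\one[g_1>0]\rho(R)$. So, by \eqref{eq:near},
\[
\Delta\geq P_n(g_1>s)-6/n\geq P_n(g>\delta s)-20/n.
\]
On the other hand, $(u^\theta+\rho)-v^\theta=\rho-G^\theta$ has derivative at least $\one[g^\theta<0]\rho(R)$ for $R\subseteq B$. By $PO$ and $SM$, adding $\rho$ to a game raises the payoff of $B$ by $1$. Hence Lemmas \ref{lem:sym} and \ref{lem:clone} give
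\[
1-\Delta\geq P_n(g^\theta<-\delta s)-6/n.
\]
The last two inequalities yield \eqref{eq:inv}.

\medskip
(III) Let $\eta\in NA^0$ be non-zero and carried by $\Omega$. Let $\eta'\in NA^0$ be non-zero and in the span of the $r_j$, $j>n^2$. The isomorphism theorem, applied to the positive and negative parts, gives a $\theta$ as in (II) that takes $\eta$ to a multiple of $\eta'$. For $g=3\delta s-|x(\eta)|$, \eqref{eq:inv} reads
\[
P_n(|x(\eta)|<2\delta s)\leq P_n(|x(\eta^\theta)|\leq4\delta s)+26/n.
\]
Let $\delta\downarrow0$ and vary $\eta'$. By Lemma \ref{lem:ties}, $\lim_{\delta\downarrow0}P_n(|x(\eta)|\leq\delta s)\leq26/n$.

If $g\in\cL$ lives on $\Omega$ and has $k$ non-zero linear pieces, it follows that
\begin{equation}\label{eq:margin}
\lim_{\delta\downarrow0}P_n(0<|g|\leq\delta s)\leq26k/n.
\end{equation}
Now (b) follows from Lemma \ref{lem:clone} for $(A,\nu)$, by letting $\delta\downarrow0$ and then $n\to\infty$.

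For (a), let $U$ be defined by non-zero measures $\eta_1,\ldots,\eta_k$. Off their hyperplanes $U$ agrees with $\{g>0\}$, where $g$ is a maximum of minima of the functions $\pm x(\eta_i)$. Such a $g$ does not vanish off these hyperplanes. So \eqref{eq:inv} and \eqref{eq:margin} give $P_n(U)\leq P_n(U^\theta)+O(1/n)$. Hence $P(U)\leq P(U^\theta)$, and $\theta^{-1}$ gives the reverse inequality.
\end{proof}

An event involves only finitely many measures, so it makes sense to ask whether it contains $Y$. The next lemma is a version of Mertens's link between invariance and the Cauchy distribution.

\begin{lemma}\label{lem:cauchy}
If $U$ lives on $\Omega$, then $P(U)=\Pr(Y\in U)$.
\end{lemma}

\begin{proof}
Let $\eta,\eta'\in NA^0$ be mutually singular, of norm one and carried by $\Omega$. By Lemma \ref{lem:limit}(a), $\omega(\delta)=P(|x(\eta)|\leq\delta|x(\eta')|)$ does not depend on the pair. Lemma \ref{lem:ties}, with $N=2$ and a sequence carried by $\Omega$, shows that $\omega(\delta)\to0$ as $\delta\downarrow0$.

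Let $U$ be defined by non-zero $\eta_1,\ldots,\eta_k\in NA^0$. Split $\Omega$ into uncountable $\Omega_1,\Omega_2$ such that $\Omega_1$ carries the $\eta_i$. Take mutually singular $\alpha,\alpha',\alpha''\in NA^1$ carried by $\Omega_2$. For $\mu\in NA$ carried by $\Omega_1$ put
\[
y(\mu)=\frac{x(\mu)-\mu(I)x(\alpha)}{|x(\alpha'-\alpha'')|}.
\]
This is linear in $\mu$, and
\begin{equation}\label{eq:tight}
P\big(|y(\mu)|>\|\mu\|/\delta\big)\leq\omega(\delta).
\end{equation}
For any finite vector of these variables, the preimages of boxes are events. So by \eqref{eq:tight} its bounded continuous functions can be integrated with respect to $P$, and by Riesz's theorem this defines a Borel probability distribution. These distributions respect linear relations, and by \eqref{eq:tight} they are weakly continuous in the measures. They agree with $P$ on finite unions of boxes whose boundary has probability zero.

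Take mutually singular $\mu_1,\mu_2,\ldots\in NA^1$ carried by $\Omega_1$. By Kolmogorov's theorem there are real random variables $y_1,y_2,\ldots$ with the distributions of $y(\mu_1),y(\mu_2),\ldots$. By Lemma \ref{lem:limit}(a) these distributions do not depend on the choice of the $\mu_i$. Hence the sequence is exchangeable, and for $0\leq t\leq1$
\[
(ty_1+(1-t)y_2,y_3,y_4,\ldots)\quad\text{is distributed as}\quad(y_1,y_3,y_4,\ldots).
\]
By de Finetti's theorem the $y_i$ are conditionally independent with a common characteristic function $\chi$, which is determined by $y_3,y_4,\ldots$. So almost surely $\chi(t\xi)\chi((1-t)\xi)=\chi(\xi)$, first for rational $t,\xi$ and then by continuity for all. Therefore $\chi(\xi)=\exp(ib\xi-a|\xi|)$ with random $b$ and $a\geq0$. Since $\Pr(y_1=y_2)\leq\omega(\delta)$ for every $\delta$, we have $a>0$ almost surely.

Thus $(y_i)_i$ is distributed as $(b+aY(\mu_i))_i$, with $Y$ independent of $(a,b)$. On combinations of mutually singular measures with total mass zero the term $b$ cancels, so there $y$ is distributed as $aY$. Approximating densities by simple functions, we can approximate $\eta_1,\ldots,\eta_k$ in norm by such combinations. Hence $(y(\eta_i))_i$ is distributed as $(aY(\eta_i))_i$. The event $U$ depends only on the signs of these coordinates, and each coordinate is almost surely non-zero.
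\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, ``only if'']
Let $v\in\cA$ come from the market $(\lambda,f)$. Choose an uncountable $\Omega$ whose complement is uncountable and $\lambda$-null. Both $\psi(v)$ and $\phi(v)$ vanish off $\Omega$.

Fix $q\in Q$ and let $\lambda'=\nu_q+|\zeta|$. By \eqref{eq:decomp}, the $\lambda'$-densities of the competitive payoffs are combinations of $l+1$ bounded functions with bounded coefficients. So, given $S\subseteq\Omega$ and $\varepsilon>0$, we can split $S$ into finitely many cells on each of which all these densities vary by at most $\varepsilon$. We show for each cell $A$ that
\begin{equation}\label{eq:cell}
\psi(v)(A)\geq\phi(v)(A)-3\varepsilon\lambda'(A).
\end{equation}
If $\lambda'(A)=0$, then $\phi(v)(A)=0$ and \eqref{eq:lip} suffices. Otherwise let $\nu$ be the normalized restriction of $\lambda'$ to $A$, and use Lemmas \ref{lem:limit} and \ref{lem:cauchy} with these $\Omega$, $A$ and $\nu$.

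For each regular $y_0$ take the cube $O$ of Lemma \ref{lem:prices}, shrunk so that $\nu[y](A)\leq\nu[y_0](A)+\varepsilon\lambda'(A)$ for all regular $y\in O$. At every $x$ covered by that lemma,
\begin{equation}\label{eq:lower}
dv(x;R)\geq\big(\nu[y_0](A)-2\varepsilon\lambda'(A)\big)^+\nu(R)\quad\text{for }R\subseteq A.
\end{equation}

Fix $\gamma>0$ and a non-zero $\eta\in NA^0$ carried by $\Omega$, and put $\sigma(x)=|x(\eta)|$. The vector $Y(\zeta)/\sigma(Y)$ is almost surely regular, and gives the same payoff as $Y(\zeta)$. By Lindel\"of's theorem, finitely many of the cubes, say $O_i\ni y_i$, contain it with probability at least $1-\gamma$. Let $\beta_j$ run over all measures that Lemma \ref{lem:prices} attaches to these cubes, and let $L$ be the largest of their constants. With mutually singular $\alpha_1,\ldots,\alpha_k\in NA^1$ carried by $\Omega$, put
\[
g(x)=\min_jx(\beta_j)-\min_{j\leq k}x(\alpha_j)-L\sigma(x).
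\]
For large $k$ we have $\Pr(g(Y)>0)\geq1-\gamma$, because $\min_{j\leq k}Y(\alpha_j)\to-\infty$ in probability. If $x\in X^+$ and $g(x)>0$, then $x(\beta_j)>L\sigma(x)$ for all $j$. Let
\[
h(x)=\max_i\big(\nu[y_i](A)-2\varepsilon\lambda'(A)\big)^+\,\one\big[g(x)>0,\ \sigma(x)>0,\ x(\zeta)\in\sigma(x)O_i\big].
\]
By \eqref{eq:lower} and the monotonicity of $v$, $dv(x;R)\geq h(x)\nu(R)$ for all $x\in X^+$ and $R\subseteq A$.

The function $h$ takes finitely many values, and each set $\{h>c\}$, $c\geq0$, has the form $\{g'>0\}$ with $g'\in\cL$ living on $\Omega$. So Lemmas \ref{lem:limit}(b) and \ref{lem:cauchy} give
\[
\psi(v)(A)\geq\E h(Y)\geq\phi(v)(A)-3\varepsilon\lambda'(A)-2\gamma v(I).
\]
Letting $\gamma\downarrow0$ proves \eqref{eq:cell}.

Summing over the cells and letting $\varepsilon\downarrow0$, we get $\psi(v)(S)\geq\phi(v)(S)$. The same holds for $\Omega\setminus S$, so $PO$ gives $\psi(v)=\phi(v)$.
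\end{proof}

We now apply Theorem \ref{thm:main} to the classes of Example \ref{ex:markets}.

\begin{theorem}\label{thm:classes}
On each of the following classes the Mertens value is the only solution that satisfies $PO$, $ETP$ and $SM$: the class $\cM$, the games of exchange economies, the vector measure market games, the exact vector measure market games, the linear production games, and $\cE$. In particular, on these classes the three axioms imply that the solution is a competitive payoff and lies in the core.
\end{theorem}

\begin{proof}
We check that the classes are rich. They are all closed under automorphisms and non-negative multiples. For the last four classes, adding games corresponds to adding the sets $C$. So only the exchange economies need an argument.

Given two economies, let $\lambda=(\lambda_1+\lambda_2)/2$ and $d_i=d\lambda_i/d\lambda$. Put their commodities side by side. Give trader $t$ the endowment $(d_1e_1,d_2e_2)$ and the utility $\sum_id_iw_i(t,c_i/d_i)$, omitting terms with $d_i(t)=0$. The game of this economy is the sum of the two games.

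Let $v=\min\{\mu_1,\ldots,\mu_l\}\in\cE$ be non-zero. Take $\lambda$ proportional to $\sum_i\mu_i$ and $e=d\mu/d\lambda$, with coordinates bounded by a constant $b$. The utility $w(t,c)=\min\{c_1,\ldots,c_l,b\}$ gives the game $v$. The zero utility gives the zero game.
\end{proof}

For finite games the proofs of \cite{Young1985a} and \cite{Pinter2015} need only $M$ in place of $SM$. Here the stronger axiom matters.

\begin{example}
A linear production game $v$ is piecewise linear on $X^+$. Call $\eta\in NA$, with $\|\eta\|=1$ and $\eta(I)>0$, a \textit{kink} of $v$ if two different linear pieces of $v$ meet along a non-empty relatively open part of $\{x\in X^+:x(\eta)=0\}$. There the gradient of $v$ jumps by a non-zero multiple of $\eta$. There are finitely many kinks, and each has non-zero positive and negative parts. Let
\[
\psi(v)=\phi(v)+\sum_{\eta\text{ kink of }v}\Big(\frac{\eta^+}{\|\eta^+\|}-\frac{\eta^-}{\|\eta^-\|}\Big).
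\]
This solution satisfies $PO$ and $ETP$. Suppose $u\succeq_Sv$ and $v\succeq_Su$. By \eqref{eq:conv}, applied to the subcoalitions of $S$, the gradients of $u$ and $v$ agree on $S$. So the two games have the same kinks with $|\eta|(S)>0$, and the other kinks give nothing to $S$. Hence $\psi$ satisfies $M$.

However, let $v=\min\{2\mu_1,\mu_2\}$ with mutually singular $\mu_1,\mu_2\in NA^1$. Then $\phi(v)=\mu_2$, while $\psi(v)=\mu_1$ is not even in the core.
\end{example}

\begin{remark}
Theorem \ref{thm:main} says nothing about solutions defined only on a class that is not rich. Nor does it cover markets with infinitely many commodities, since Lemma \ref{lem:prices} uses compactness in the space of prices.
\end{remark}

\end{document}
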